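\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\hD}{\widehat D}
\newcommand{\tD}{\widetilde D}
\newcommand{\hJ}{\widehat J}
\newcommand{\hV}{\widehat V}
\newcommand{\eps}{\epsilon}

\title{Optimal Input-Gradient PAC-Bayes Certificates\\ for Physics-Informed Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

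\begin{document}
\maketitle

\begin{abstract}
Physics-informed machine learning (PIML) trains models on residuals sampled from a low-dimensional domain. Nguyen, Habrard and Guedj recently gave a PAC-Bayes certificate for such models in terms of the empirical input-gradient energy of the losses. It is conditional on two population inequalities that the data cannot verify, it needs a calibration sample, and it has order $\sqrt{K/m}$ for $m$ points and Kullback--Leibler complexity $K$. For sampling densities bounded above and below on a $d$-dimensional box, we remove both conditions and the calibration sample, and we improve the rate. For the usual empirical risk, the factor $K$ that multiplies the gradient energy becomes $1$ when $d=1$, $\ln K$ when $d=2$, and $K^{1-2/d}$ when $d\ge3$. These orders are best possible. For uniform sampling, reweighting the same points gives a certificate of width $m^{-1/d}(\hJ K/m)^{1/2}+L(K/m)(\ln m/m)^{1/d}$, where $\hJ$ is the empirical gradient energy and $L$ bounds the gradient. We prove that no certificate computed from sampled losses and gradients can improve either term, including the logarithm. All loss components share a single divergence penalty.
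\end{abstract}

\section{Introduction}

Physics-informed machine learning (PIML) approximates the solution of a partial differential equation (PDE) by penalising the residuals of the equation, of its initial and boundary conditions, and of the available observations. The residuals are evaluated at finitely many random points, so one must ask how large they can be elsewhere. Two features distinguish this question from its usual statistical form: the losses have no useful a priori range, and they are smooth functions of a few input coordinates.

PAC-Bayes theory \citep{alquier} answers such questions for a posterior $\rho$ over models, at a price set by its divergence $\KL(\rho\|\pi)$ from a prior $\pi$. Building on \citet{gat} and \citet{casado}, \citet{nguyen} obtained a computable certificate for PIML whose complexity is the input-gradient energy of the losses. It is the closest result to ours. It assumes a comparison between the cumulant generating function (CGF) and the variance, a comparison between a variance-to-gradient ratio and its clipped version, and an envelope on the gradient. Its authors identify the envelope term as the main source of looseness and ask for a sharper control of it.

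In that analysis the gradient serves to bound the variance, so the outcome cannot be smaller than a variance bound. Our starting point is that the gradient energy says more: it shows that little of the variance lies at fine spatial scales. The coarse scales have few degrees of freedom and can be controlled for all models at once. The divergence then has to pay only for the fine scales.

We make three contributions. First, we prove the three bounds in Table~\ref{tab}. They replace the two comparison assumptions by a condition on the sampling law, and they shrink the envelope term by a power of the sample size. Second, we give their joint versions, with one divergence penalty for all components and all loss weights. Third, we prove lower bounds. They show that the dependence on the divergence in the gradient bound is optimal, and that the reweighted bound is optimal among all certificates that use the same information.

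\begin{table}[h]
\centering\small
\caption{Orders for one loss, $m$ points in dimension $d$, and fixed confidence. Here $K\asymp1+\KL(\rho\|\pi)$, $K_0=K+\ln m$, $\hV$ and $\hJ$ are the empirical variance and gradient energy, $L^2$ is the gradient envelope, and $\overline C$ is a calibrated variance-to-gradient ratio. The function $\phi_d(K)$ equals $1$, $1+\ln K$ or $K^{1-2/d}$ for $d=1$, $d=2$ or $d\ge3$. We write $n=m/\ln m$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Bound & Empirical risk & Leading term & Envelope term\\
\midrule
\citet{nguyen} & usual & $\sqrt{\overline C\hJ K_0/m}$ & $\sqrt{\overline C}\,LK_0/m$\\
Variance bound \eqref{eq:V} & usual & $\sqrt{\hV K/m}$ & $n^{-1/d}\,LK/m$\\
Gradient bound \eqref{eq:G} & usual & $\sqrt{\hJ\,\phi_d(K)/m}$ & $\sqrt{\phi_d(n)/n}\;LK/m$\\
Reweighted bound \eqref{eq:W} & reweighted & $m^{-1/d}\sqrt{\hJ K/m}$ & $n^{-1/d}\,LK/m$\\
\midrule
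Lower bound (Theorem~\ref{thm:lowall}) & any & $m^{-1/d}\sqrt{\hJ K/m}$ & $n^{-1/d}\,LK/m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Physics-informed machine learning}\label{sec:setting}

We use the component-wise formulation of \citet{nguyen}. A model $u_\theta$, $\theta\in\Theta$, is assessed through $N$ nonnegative losses $\ell_i(\theta,x)$, typically the squared PDE, initial, boundary and data residuals. The domain of the $i$-th loss is parametrised by $[0,1]^{d_i}$, and gradients are taken in these coordinates. Each $\ell_i$ is jointly measurable and $C^1$ in $x$. The sample $S_i=(x_{i,1},\dots,x_{i,m_i})$ is i.i.d.\ from a law $D_i$, and $S_1,\dots,S_N$ are independent. The population and empirical risks are
\[
\R_i(\theta)=\E_{x\sim D_i}\ell_i(\theta,x),\qquad \hR_i(\theta)=\frac1{m_i}\sum_{j}\ell_i(\theta,x_{i,j}).
\]
The variances of $\ell_i(\theta,\cdot)$ under $D_i$ and under the empirical measure of $S_i$ are $V_i(\theta)$ and $\hV_i(\theta)$.

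Fix measurable functions $g_i$ and $L_i\ge0$, not depending on the samples, such that
\[
|\nabla_x\ell_i(\theta,x)|^2\le g_i(\theta,x)\le L_i(\theta)^2<\infty,
\qquad\text{and put}\qquad
\hJ_i(\theta)=\frac1{m_i}\sum_j g_i(\theta,x_{i,j}).
\]
For a physical loss one takes $g_i=|\nabla_x\ell_i|^2$. For observations $y=u(x)$, the gradient of $(u_\theta-u)^2$ involves $\nabla u$. If $|\nabla u|\le L_u$, one can use the observable majorant $g_i=4(u_\theta-y)^2(|\nabla u_\theta|+L_u)^2$.

The prior $\pi$ does not depend on the samples. We write $\R_i(\rho)$, $\hR_i(\rho)$, $V_i(\rho)$, $\hV_i(\rho)$ and $\hJ_i(\rho)$ for averages over $\theta\sim\rho$, and $L_i(\rho)$ for the $\rho$-essential supremum of $L_i(\theta)$. A \emph{posterior} is any probability measure $\rho$ for which $\KL(\rho\|\pi)$ and all $\R_i(\rho)$ and $L_i(\rho)$ are finite. For weights $w\in[0,\infty)^N$, let $\R_w=\sum_iw_i\R_i$ and $\hR_w=\sum_iw_i\hR_i$.

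\subsection{PAC-Bayes bounds with input-gradient complexity}\label{sec:previous}

Let $M=\sum_im_i$ and $w_i=m_i/M$. The joint bound of \citet{nguyen} states that, with probability at least $1-\delta$, every posterior satisfies
\begin{equation}\label{eq:old}
\R_w(\rho)-\hR_w(\rho)\le W_0:=\sqrt{\frac{2\,\mathcal G(\rho)\,(\KL(\rho\|\pi)+\ln(3M/\delta))}{M(M-1)}} .
\end{equation}
Here $\mathcal G=\sum_im_i\overline C_i(\hJ_i+\text{clipping correction}+\text{tail correction})$, and the coefficients $\overline C_i$ are estimated on a separate sample. The hypotheses are:
\begin{enumerate}
\item[(H1)] the posterior-averaged CGF of $\R_i-\ell_i$ is at most $\kappa_i\lambda^2V_i(\rho)/2$ for all $\lambda>0$;
\item[(H2)] $g_i\le U_i$ on the hypothesis class, for prescribed constants $U_i$;
\item[(H3)] the population ratio of variance to gradient energy does not decrease when the loss and the energy are clipped at prescribed levels.
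\end{enumerate}

Two properties of \eqref{eq:old} are useful for comparison. On the event used in its proof, $\mathcal G\ge\sum_im_i\kappa_iV_i(\rho)$. Letting $\lambda\to0$ in (H1) shows that $\kappa_i\ge1$ whenever $V_i(\rho)>0$. Hence
\begin{equation}\label{eq:oldlow}
W_0\ge\frac1M\sqrt{2\big(\KL(\rho\|\pi)+\ln(3M/\delta)\big)\textstyle\sum_im_iV_i(\rho)} .
\end{equation}
Moreover, the tail correction is positive even when no large gradient is observed. For one loss, with a clipping level below $U/2$ and $K_0\le m$, it contributes at least a constant times $\sqrt{\overline CU}\,K_0/m$ to $W_0$.

\section{Input-gradient PAC-Bayes bounds for PIML}

We state the bounds for each component, combine them, and then turn to optimality. All proofs are in Appendix~\ref{app:proofs}.

\subsection{From the sampling law to input regularity}

We make one assumption. It involves neither the model nor the posterior.

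\begin{assumption}[\textbf{Sampling density}]\label{ass}
There is $\beta\ge1$ such that each $D_i$ has a density on $[0,1]^{d_i}$ with values in $[1/\beta,\beta]$.
\end{assumption}

The density need not be known. Uniform sampling on a box, used for the five closed-form benchmarks of \citet{nguyen}, has $\beta=1$. Some condition on $D_i$ is needed to obtain a bound from gradients alone. If the support has two separated pieces on which the loss takes two different constant values, the gradient energy vanishes while the generalisation gap has order $m_i^{-1/2}$.

The effect of the dimension is described by the concave nondecreasing function
\[
\phi_d(t)=\begin{cases}1,&d=1,\\ 1+\ln t,&d=2,\\ t^{1-2/d},&d\ge3,\end{cases}\qquad t\ge1 .
\]
Fix $\delta\in(0,1)$ and $\eta\in(0,1/10]$, and define
\[
K(\rho)=\frac{\KL(\rho\|\pi)+\ln(2/\delta)+N\ln(25/\eta)}{1-\eta},\qquad \nu=\ln\frac{8N}\delta,\qquad \Lambda_i=\nu+\ln m_i,
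\]
\[
n_i=\frac{m_i}{\Lambda_i},\qquad h_i=n_i^{-1/d_i},\qquad r_i=\sqrt{\frac{\phi_{d_i}(n_i)}{n_i}},\qquad
a_i=\frac{22\sqrt{d_i}}{\eta^2}\Big(\frac{3\beta}{\eta^4}\Big)^{1/d_i}.
\]
We suppose throughout that $m_i\ge\Lambda_i^2$. The length $h_i$ is the scale of the largest holes in the sample. We always have $h_i\le r_i$, with equality when $d_i\ge3$.

\subsection{Reweighting the collocation points}\label{sec:weights}

The cube is the \emph{cell} of level $0$. A cell of level $k$ is bisected along coordinate $1+(k\bmod d_i)$ into two \emph{children} of level $k+1$. Cells are taken half-open, so that each level is a partition.

Starting from the cube, split a cell if and only if both of its children contain a point of $S_i$. This produces a partition $\mathcal L_i$ into at most $m_i$ \emph{leaves}, none of them empty. With $|Q|$ denoting volume, set
\begin{equation}\label{eq:tilde}
\tR_i(\theta)=\sum_{Q\in\mathcal L_i}\frac{|Q|}{\#\{j:x_{i,j}\in Q\}}\sum_{j:\,x_{i,j}\in Q}\ell_i(\theta,x_{i,j}).
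\end{equation}
This is an average of the same training losses, with positive weights that do not depend on $\theta$. For uniform $D_i$, we will show that conditioning on the leaves turns the sample into an exact stratified sample. We define $\tR_i(\rho)$ and $\tR_w$ as before.

\subsection{Component-wise generalisation bounds}

\begin{theorem}[\textbf{Component-wise bounds with a shared complexity}]\label{thm:comp}
Under Assumption~\ref{ass}, the following holds with probability at least $1-\delta$. For every posterior $\rho$ there are numbers $t_1,\dots,t_N\ge1$ with $\sum_it_i\le K(\rho)$ such that, for every $i$,
\begin{align}
|\R_i(\rho)-\hR_i(\rho)|&\le(1+11\eta)\sqrt{\frac{2\min\{\hV_i(\rho),V_i(\rho)\}\,t_i}{m_i}}+a_ih_iL_i(\rho)\frac{t_i}{m_i},\label{eq:V}\\
|\R_i(\rho)-\hR_i(\rho)|&\le c_i\sqrt{\frac{\hJ_i(\rho)\,(\phi_{d_i}(t_i)+\nu)}{m_i}}+c_ir_iL_i(\rho)\frac{t_i}{m_i},\label{eq:G}
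\end{align}
where $c_i$ depends only on $d_i$ and $\beta$. For every $i$ such that $D_i$ is uniform, we also have
\begin{equation}\label{eq:W}
|\R_i(\rho)-\tR_i(\rho)|\le14\,m_i^{-1/d_i}\sqrt{\frac{\hJ_i(\rho)\,t_i}{m_i}}+28\sqrt{d_i}\,h_iL_i(\rho)\frac{t_i}{m_i}.
\end{equation}
\end{theorem}

The $t_i$ need not be computed, since each is at most $K(\rho)$. Hypotheses (H1) and (H3) and the calibration sample are not used. Under (H2) one may take $L_i(\rho)=\sqrt{U_i}$. In general the envelope is needed only on the support of the posterior, and it may be evaluated after training.

\subsection{Joint multi-task refinement}

Because the components share one budget $K(\rho)$, they can be added without repeating the divergence. This gives our main result.

\begin{theorem}[\textbf{Joint PIML bounds}]\label{thm:main}
Let Assumption~\ref{ass} hold and put $d=\max_id_i$. With probability at least $1-\delta$, simultaneously for all posteriors $\rho$ and all $w\in[0,\infty)^N$,
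\begin{align}
|\R_w-\hR_w|&\le(1+11\eta)\sqrt{2K\sum_i\frac{w_i^2\min\{\hV_i,V_i\}}{m_i}}+K\max_i\frac{w_ia_ih_iL_i}{m_i},\label{eq:JV}\\
|\R_w-\hR_w|&\le c\sqrt{N\big(\phi_d(K/N)+\nu\big)\sum_i\frac{w_i^2\hJ_i}{m_i}}+cK\max_i\frac{w_ir_iL_i}{m_i},\label{eq:JG}
\end{align}
and, if all the $D_i$ are uniform,
\begin{equation}\label{eq:JW}
|\R_w-\tR_w|\le14\sqrt{K\sum_i\frac{w_i^2\hJ_i}{m_i^{1+2/d_i}}}+28K\max_i\frac{w_i\sqrt{d_i}\,h_iL_i}{m_i}.
\end{equation}
All quantities are evaluated at $\rho$, and $c$ depends only on $d$ and $\beta$.
\end{theorem}

The choice $w_i=1$ gives the total PIML risk, whether or not the sample sizes are balanced. The choice $w_i=m_i/M$ gives the risk in \eqref{eq:old}, and the three inequalities then improve on \eqref{eq:old} in different ways.

\paragraph{The envelope.}
By \eqref{eq:oldlow}, the first term of \eqref{eq:JV} is at most $(1+11\eta)(1-\eta)^{-1/2}W_0$ once $M\ge(25/\eta)^N$. Thus dropping (H1) and (H3) costs asymptotically nothing, even in the leading constant. At the same time the envelope term gains the factor $h_i\asymp(\ln m_i/m_i)^{1/d_i}$.

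\paragraph{The divergence.}
In \eqref{eq:JG} the gradient energy is multiplied by $\phi_d(K/N)$ instead of a linear function of $K$. For a PDE in time and one space variable, this factor is logarithmic in $\KL(\rho\|\pi)$. The envelope term is still linear in $K$. For one loss with $K\le n$, however, its ratio to the first term is at most $\sqrt{L^2K/(\hJ m)}$.

\paragraph{The sample size.}
For a fixed posterior with non-constant losses, \eqref{eq:oldlow} shows that $W_0$ cannot decay faster than $M^{-1/2}$ when the sample sizes are comparable. The width of \eqref{eq:JW} is then $O(M^{-1/2-1/d})$. It uses the same points, the same losses and the same empirical gradient energies.

\subsection{Optimality}

In this subsection $N=1$, $D$ is uniform on $[0,1]^d$, $g=|\nabla_x\ell|^2$, and $K$ is a number. The first result concerns the usual empirical risk.

\begin{theorem}[\textbf{Sharpness of $\phi_d$}]\label{thm:lowplain}
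For each $d$ there is $c>0$ with the following property. For all $K\ge4$ and $J>0$, there are a finite set $\Theta$, a prior $\pi$ and a smooth nonnegative loss such that, for every $m\ge32\cdot4^dK^2$, with probability at least $1/32$ some posterior satisfies
\[
\KL(\rho\|\pi)\le K,\qquad\hJ(\rho)\le J,\qquad \R(\rho)-\hR(\rho)\ge c\sqrt{J\phi_d(K)/m}.
\]
\end{theorem}

The example does not depend on $m$. Hence $\phi_d$ cannot be replaced in \eqref{eq:G} by a function of smaller order, even if the envelope term is replaced by an arbitrary $o(m^{-1/2})$ term.

The second result allows any use of the data. Fix $d$, $m$ and $L>0$. A \emph{sample-based certificate} assigns to every finite $\Theta$, prior $\pi$ and posterior $\rho$ a number $B(\rho)$. This number is a measurable function of the sample points and of the array $(\ell(\theta,x_j),\nabla_x\ell(\theta,x_j))_{\theta\in\Theta,\,j\le m}$. The certificate is \emph{valid} if, for every nonnegative $C^1$ loss with $|\nabla_x\ell|\le L$, with probability at least $3/4$ we have $\R(\rho)\le B(\rho)$ for all $\rho$.

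\begin{theorem}[\textbf{Lower bound for all sample-based certificates}]\label{thm:lowall}
For each $d$ and $\alpha\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $4\le K\le m^{1-\alpha}$ and $0\le J\le L^2$. For every valid certificate $B$, there are a finite set $\Theta$, a prior $\pi$ and a smooth nonnegative loss with $|\nabla_x\ell|\le L$ such that, with probability at least $1/5$, some posterior satisfies $\KL(\rho\|\pi)\le K$, $\hJ(\rho)\le J$ and
\begin{equation}\label{eq:low}
B(\rho)-\R(\rho)\ge c\left[m^{-1/d}\sqrt{\frac{JK}m}+L\,\frac Km\Big(\frac{\ln m}m\Big)^{1/d}\right].
\end{equation}
\end{theorem}

Conversely, fix $\delta\le1/10$ and let $B(\rho)$ be $\tR(\rho)$ plus the right-hand side of \eqref{eq:JW}, with $w=1$. This certificate is valid. With probability at least $1-\delta$, it exceeds $\R(\rho)$ by at most a constant times the bracket in \eqref{eq:low}, for all posteriors with $\KL(\rho\|\pi)\le K$ and $\hJ(\rho)\le J$. The bracket is therefore the optimal order, jointly in $m$, $K$, $J$ and $L$.

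For $J=0$, the posterior in the proof also has $\hR(\rho)=\hV(\rho)=0$. So the envelope cannot be dispensed with, and the envelope terms of \eqref{eq:V}, and of \eqref{eq:G} for $d\ge3$, have the optimal order too.

\section{Bound-aware algorithm}

Theorem~\ref{thm:main} holds for all posteriors at once, so it can be minimised during training, as \citet{nguyen} do with \eqref{eq:old}. For uniform samples the procedure has three steps.
\begin{enumerate}
\item Fix the prior, possibly after pretraining on independent collocation points.
\item Draw the samples and compute the weights in \eqref{eq:tilde}. This is done once and does not involve the model.
\item Minimise $\tR_w(\rho)$ plus the right-hand side of \eqref{eq:JW} over $\rho$, and report the value reached.
\end{enumerate}
The reported value bounds $\R_w(\rho)$ with probability at least $1-\delta$. No clipping level has to be selected, and nothing is recalibrated after training.

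\section{Conclusion}

We determined the optimal order of a PAC-Bayes certificate built from sampled losses and input gradients on a box. It is smaller than the usual order by a factor $m^{-1/d}$, and it is attained by a reweighting of the collocation points that does not depend on the model. Without reweighting, the gradient energy still reduces the price of the divergence from $K$ to $\phi_d(K)$. In both cases the gradient envelope enters only through a term that is smaller than $LK/m$ by a power of $m$. Appendix~\ref{app:lim} discusses the limitations.

\appendix

\section{Complete Proofs of Theoretical Results}\label{app:proofs}

Sections~\ref{app:aux}--\ref{app:W} treat one component and one fixed model, so we drop $i$ and $\theta$. Thus $f=\ell(\theta,\cdot)$ is a deterministic $C^1$ function with $|\nabla f|^2\le g\le L^2$. We may assume that $f$ is not constant. We write $DY$ and $\hD Y$ for the population and empirical means of a function $Y$, and $\tD Y$ for its weighted mean as in \eqref{eq:tilde}. Norms $\|\cdot\|_p$ refer to Lebesgue measure. The letter $c$ denotes constants that depend only on $d$ and $\beta$. Given $t>0$, we put $\eps=t/m$.

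\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[\textbf{Standard concentration inequalities}]\label{lem:std}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $|Y|\le b$, then $|(D-\hD)Y|\le\sqrt{2\eps\,DY^2}+\frac23b\eps$ with probability at least $1-2e^{-t}$.
\item[(ii)] If $0\le Y\le b^2$, then $\sqrt{DY}\le\sqrt{\hD Y}+b\sqrt{2\eps}$ with probability at least $1-e^{-t}$.
\item[(iii)] For a set $Q$ and $\gamma\in(0,1)$, $\Prob\big(|\hD(Q)-D(Q)|>\gamma D(Q)\big)\le2e^{-\gamma^2mD(Q)/3}$.
\item[(iv)] Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centred elements of a separable Hilbert space, with $\|\xi_1\|\le b$ and $\E\langle\xi_1,F\rangle^2\le\sigma^2\|F\|^2$ for all $F$. With probability at least $1-e^{-t}$, the variable $Z=\|m^{-1}\sum_j\xi_j\|$ satisfies
\[
Z\le\E Z+\sqrt{2(\sigma^2+2b\,\E Z)\eps}+\tfrac13b\eps\le2\E Z+\sigma\sqrt{2\eps}+\tfrac43b\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
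Parts (i) and (iii) are the inequalities of Bernstein and Chernoff \citep{blm}. Part (iv) is the inequality of \citet{bousquet} for the class of linear functionals of norm at most one. For (ii), the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\ln De^{\lambda(DY-Y)}\le\lambda^2b^2DY/2$ for $\lambda>0$. Hence $DY\le\hD Y+b\sqrt{2\eps DY}$ with probability at least $1-e^{-t}$, and it remains to solve for $\sqrt{DY}$.
\end{proof}

A cell of level $k$ has volume $2^{-k}$. Its longest side has length $s_k=2^{-\lfloor k/d\rfloor}$, and this is the side that is bisected. For $z>0$, put $k(z)=\max\{0,\lfloor\log_2z\rfloor\}$. Then
\begin{equation}\label{eq:sk}
s_k\le2^{1-(k+1)/d},\qquad s_{k(z)}\le2z^{-1/d},\qquad\sum_{l\ge k}s_l\le2d\,s_k .
\end{equation}
We set $\gamma=\eta^2$, $k_*=k(n)$ and $k_\circ=k(\gamma^2n/(3\beta))$.

We next express the oscillation of $f$ at each scale through its gradient. Let $Q_l(x)$ be the cell of level $l$ that contains $x$, and let $e_l$ be the coordinate direction along which it is bisected. Let $\chi_l(x)=1$ if $x$ lies in the upper child of $Q_l(x)$, and $\chi_l(x)=-1$ otherwise. Let $\tau_l(y)$ be the distance from $y$ to the nearer of the two faces of $Q_l(y)$ orthogonal to $e_l$. For a vector field $F$, define
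\[
\psi_l(x,y)=2^l\chi_l(x)\tau_l(y)\one\{Q_l(x)=Q_l(y)\}\,e_l,\qquad A_lF(x)=\int\psi_l(x,y)\cdot F(y)\,dy .
\]
Put $\Psi_k=\sum_{l<k}\psi_l$ and $v_k(y)=(D-\hD)\Psi_k(\cdot,y)$. The field $v_k$ depends on the sample but not on the model, and
\begin{equation}\label{eq:dual}
(D-\hD)\sum_{l<k}A_lF=\int v_k\cdot F .
\end{equation}
This is a linearised form of the dyadic transport of \citet{akt}.

\begin{lemma}[\textbf{Multiscale representation}]\label{lem:rep}
We have $f-\int f=\sum_{l\ge0}A_l\nabla f$, with uniform convergence. We also have $\|A_lF\|_p\le s_l\|F\|_p$ for $p\in\{2,\infty\}$, and
\begin{equation}\label{eq:Psi}
\sup_x\|\Psi_k(x,\cdot)\|_2^2\le c\,\phi_d(2^k),\qquad\sup_y\|\Psi_k(\cdot,y)\|_2^2\le c\,\phi_d(2^k),\qquad|\Psi_k|^2\le c\,2^k\phi_d(2^k).
\end{equation}
\end{lemma}

\begin{proof}
The mean of $f$ on $Q_{l+1}(x)$ minus its mean on $Q=Q_l(x)$ equals $2^l\chi_l(x)\int_Qf\chi_l$. The derivative of $\tau_l$ along $e_l$ is $-\chi_l$, and $\tau_l$ vanishes on the two faces orthogonal to $e_l$. Integration by parts shows that this difference is $A_l\nabla f(x)$. The series telescopes, and it converges uniformly because $f$ is uniformly continuous.

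Next, $|\psi_l(x,y)|\le2^ls_l\one\{Q_l(x)=Q_l(y)\}$. So $|A_lF(x)|$ is at most $s_l$ times the mean of $|F|$ on $Q_l(x)$, which gives both operator bounds.

Let $\Sigma_k=\sum_{l<k}2^ls_l^2$. Then $\Sigma_k\le4\sum_{l<k}2^{l(1-2/d)}\le c\,\phi_d(2^k)$. For $l\le l'$, the integral of $|\psi_l||\psi_{l'}|$ in either variable is at most $2^ls_ls_{l'}$. By \eqref{eq:sk}, the integral of $|\Psi_k|^2$ in either variable is therefore at most $4d\Sigma_k$. Finally $|\Psi_k|^2\le(\sum_{l<k}2^ls_l)^2\le2^k\Sigma_k$, by Cauchy--Schwarz.
\end{proof}

Let $\mathcal K=\{0,\dots,k(m)\}$ if $d\ge2$, and $\mathcal K=\{k(m)\}$ if $d=1$.

\begin{lemma}[\textbf{Regularity of the sample}]\label{lem:good}
There is an event $\mathcal E$, defined in terms of the sample points only, with $\Prob(\mathcal E)\ge1-4e^{-\nu}$, on which:
\begin{enumerate}
\item[(E1)] $|\hD(Q)-D(Q)|\le\gamma D(Q)$ for every cell $Q$ of level $k_\circ$;
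\item[(E2)] $\|v_k\|_2\le c\sqrt{(\phi_d(2^k)+\nu)/m}$ for every $k\in\mathcal K$;
\item[(E3)] $\|v_{k_*}\|_\infty\le cr$;
\item[(E4)] if $D$ is uniform, every leaf has level at least $k_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each property fails with probability at most $e^{-\nu}=me^{-\Lambda}$.

(E1) There is nothing to prove if $k_\circ=0$. Otherwise there are at most $m/3$ cells, and each has $mD(Q)\ge3\Lambda/\gamma^2$. Apply Lemma~\ref{lem:std}(iii).

(E2) Apply Lemma~\ref{lem:std}(iv) to the centred versions of the fields $\Psi_k(x_j,\cdot)\in L^2$. By \eqref{eq:Psi}, we may take $b=c\sqrt{\phi_d(2^k)}$, and $\E Z\le(\E Z^2)^{1/2}\le b/\sqrt m$. We may take $\sigma^2=4d^2\beta$, because
\[
D\Big(\sum_{l<k}A_lF\Big)^2\le\beta\Big(\sum_ls_l\Big)^2\|F\|_2^2 .
\]
Use $t=\nu+2\ln(k+2)$ if $d\ge2$, and $t=\nu$ if $d=1$. The failure probabilities sum over $\mathcal K$ to at most $e^{-\nu}$. In both cases $t\le\nu+c\,\phi_d(2^k)$, and also $t\le c\Lambda\le c\sqrt m$. The first inequality controls $\sigma\sqrt{2\eps}$, and the second gives $b\eps\le cb/\sqrt m$.

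(E3) For each $x$, the map $y\mapsto\Psi_{k_*}(x,y)$ is affine on every cell of level $k_*$. The same is then true of $v_{k_*}$. It suffices to bound each coordinate of its limit at each vertex of each such cell. There are at most $d2^dm$ of these numbers. By \eqref{eq:Psi} and passage to the limit, each has the form $(D-\hD)Y$ with $DY^2\le c\,\phi_d(n)$ and $|Y|\le c\sqrt{n\phi_d(n)}$. Lemma~\ref{lem:std}(i) with $t=\Lambda+\ln(d2^{d+1})$, for which $\eps\le c/n$, bounds all of them by $cr$.

(E4) This holds if no cell of level $k_*$ is empty. The probability that one is empty is at most $n(1-1/n)^m\le me^{-\Lambda}$.
\end{proof}

\subsection{The variance bound for a fixed model}\label{app:V}

\begin{proposition}\label{prop:V}
For every $t\ge1$, the probability that $\mathcal E$ holds and the following inequality fails is at most $3e^{-t}$:
\[
|(D-\hD)f|\le(1+11\eta)\sqrt{2\eps\min\{\hV,V\}}+ahL\eps .
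\]
\end{proposition}

\begin{proof}
Where $f$ is far from its mean, it is nearly constant on each cell in relative terms, so (E1) controls its contribution. Bernstein's inequality is needed only on the remaining cells.

In this proof all cells have level $k_\circ$, and we work on $\mathcal E$. Put $F=f-Df$, $\sigma=\sqrt V$ and $\Delta=|(D-\hD)f|$. By \eqref{eq:sk}, the oscillation of $F$ on a cell is at most
\[
\omega=2\sqrt d\,(3\beta/\gamma^2)^{1/d}hL,\qquad\text{and}\qquad ahL=11\omega/\gamma .
\]

\paragraph{Step 1: the cells where $F$ is large.}
The conditional means of $F$ on a cell $Q$ under $D$ and under $\hD$ differ by at most $\omega$. With (E1), this gives
\begin{equation}\label{eq:cell}
|(D-\hD)(F\one_Q)|\le\gamma D(|F|\one_Q)+\omega\hD(Q).
\end{equation}
Summing over all cells yields
\begin{equation}\label{eq:crude}
\Delta\le\gamma\sigma+\omega .
\end{equation}
Let $T=\eta\sigma/\sqrt\eps+\omega/\gamma$. Call $Q$ \emph{high} if $z_Q:=\inf_Q|F|\ge T$. Let $F_{\rm hi}$ equal $F$ on the high cells and $0$ elsewhere, and let $F_{\rm lo}=F-F_{\rm hi}$. These functions are deterministic.

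On a high cell $\omega\le\gamma z_Q$, so the right-hand side of \eqref{eq:cell} is at most $3\gamma D(|F|\one_Q)\le3\gamma D(F^2\one_Q)/T$. On such a cell we also have $z_Q\le|F|\le(1+\gamma)z_Q$. Therefore
\begin{equation}\label{eq:hi}
|(D-\hD)F_{\rm hi}|\le3\eta\sigma\sqrt\eps,\qquad DF_{\rm hi}^2\le\frac{(1+\gamma)^2}{1-\gamma}\hD F_{\rm hi}^2\le(1+2\gamma)^2\hD F_{\rm hi}^2 .
\end{equation}

\paragraph{Step 2: the remaining cells.}
We have $|F_{\rm lo}|\le T+\omega\le b:=\eta\sigma/\sqrt\eps+2\omega/\gamma$. By Lemma~\ref{lem:std}(i) and (ii), outside an event of probability $3e^{-t}$,
\begin{equation}\label{eq:lo}
|(D-\hD)F_{\rm lo}|\le\sigma\sqrt{2\eps}+\tfrac23b\eps,\qquad\sqrt{DF_{\rm lo}^2}\le\sqrt{\hD F_{\rm lo}^2}+b\sqrt{2\eps}.
\end{equation}
The first halves of \eqref{eq:hi} and \eqref{eq:lo} give
\begin{equation}\label{eq:pop}
\Delta\le(1+3\eta)\sigma\sqrt{2\eps}+\tfrac43\omega\eps/\gamma,
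\end{equation}
which proves the claim with $V$.

\paragraph{Step 3: passage to the empirical variance.}
We have $\Delta\le2\eta\sigma+\frac43\omega\sqrt\eps/\eta$. This follows from \eqref{eq:pop} if $\sqrt\eps\le\eta$, and from \eqref{eq:crude} otherwise. Since $\hD F^2=\hV+\Delta^2$, the second halves of \eqref{eq:hi} and \eqref{eq:lo} and the triangle inequality in $\mathbb R^2$ give
\[
\sigma\le(1+2\gamma)\big(\sqrt{\hV}+\Delta\big)+b\sqrt{2\eps}\le(1+2\gamma)\sqrt{\hV}+3.5\,\eta\sigma+3\omega\sqrt\eps/\gamma .
\]
As $\eta\le1/10$, it follows that $\sigma\le(1+6\eta)\sqrt{\hV}+5\omega\sqrt\eps/\gamma$. Substituting in \eqref{eq:pop} yields $\Delta\le(1+11\eta)\sqrt{2\eps\hV}+11\omega\eps/\gamma$.
\end{proof}

\subsection{The gradient bound for a fixed model}\label{app:G}

\begin{proposition}\label{prop:G}
For every $t\ge1$, the probability that $\mathcal E$ holds and the following inequality fails is at most $3e^{-t}$:
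\[
|(D-\hD)f|\le c\sqrt{\hJ(\phi_d(t)+\nu)/m}+crL\eps .
\]
\end{proposition}

\begin{proof}
Like \citet{nguyen}, we separate a clipped part of the gradient from a tail. We clip the vector field itself, at a level used only in the proof, and we cut the two parts at different spatial scales.

\paragraph{Step 1: the clipping level.}
Let
\[
G=\sup\{z\ge0:D\min(g,z^2)\ge8\eps z^2\}.
\]
This number is deterministic and finite, and it is zero if $t>m$. By continuity, $D\min(g,G^2)=8\eps G^2$. For $z>G$ we have $D(g\ge z^2)\le z^{-2}D\min(g,z^2)<8\eps$, so $D(g>G^2)\le8\eps$. Lemma~\ref{lem:std}(ii), applied to $\min(g,G^2)$, gives $G\sqrt{8\eps}\le\sqrt{\hJ}+G\sqrt{2\eps}$ with probability at least $1-e^{-t}$. In that case
\begin{equation}\label{eq:Gemp}
G\sqrt{2\eps}\le\sqrt{\hJ}.
\end{equation}
Let $F_0(y)$ be the projection of $\nabla f(y)$ onto the centred ball of radius $G$, and let $F_1=\nabla f-F_0$. Then $|F_0|^2\le\min(g,G^2)$ and $|F_1|\le L\one\{g>G^2\}$. The lower bound on the density gives
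\begin{equation}\label{eq:norms}
\|F_0\|_2\le G\sqrt{8\beta\eps},\qquad\|F_1\|_2\le L\sqrt{8\beta\eps},\qquad\|F_1\|_1\le8\beta L\eps .
\end{equation}

\paragraph{Step 2: coarse scales.}
Take $k=k(\min\{t,m\})$ if $d\ge2$, and $k=k(m)$ if $d=1$. Then $k\in\mathcal K$, $\phi_d(2^k)\le\phi_d(t)$ and $s_kG\le2t^{-1/d}G$. By Lemma~\ref{lem:rep},
\[
f-\int f=\sum_{l<k}A_lF_0+\sum_{l<k_*}A_lF_1+Y,\qquad Y:=\sum_{l\ge k}A_lF_0+\sum_{l\ge k_*}A_lF_1 .
\]
By \eqref{eq:dual}, \eqref{eq:norms}, (E2) and (E3), the two finite sums contribute to $|(D-\hD)f|$ at most
\[
\|v_k\|_2\|F_0\|_2+\|v_{k_*}\|_\infty\|F_1\|_1\le c\,G\sqrt\eps\sqrt{(\phi_d(t)+\nu)/m}+crL\eps .
\]

\paragraph{Step 3: fine scales.}
The function $Y$ is deterministic. Put $b=2d(s_kG+s_{k_*}L)$. Lemma~\ref{lem:rep}, \eqref{eq:sk} and \eqref{eq:norms} give $|Y|\le b$ and $DY^2\le\beta\|Y\|_2^2\le8\beta^2\eps b^2$. By Lemma~\ref{lem:std}(i), with probability at least $1-2e^{-t}$,
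\[
|(D-\hD)Y|\le cb\eps\le c\,Gt^{-1/d}\eps+chL\eps\le c\,G\sqrt\eps\sqrt{\phi_d(t)/m}+crL\eps .
\]
The last inequality uses $t^{1-2/d}\le\phi_d(t)$ and $h\le r$. Adding Steps 2 and 3 and using \eqref{eq:Gemp} completes the proof.
\end{proof}

\subsection{The reweighted bound for a fixed model}\label{app:W}

\begin{proposition}\label{prop:W}
Let $D$ be uniform. For every $t\ge1$, the probability that $\mathcal E$ holds and the following inequality fails is at most $3e^{-t}$:
\[
|(D-\tD)f|\le14\,m^{-1/d}\sqrt{\hJ\eps}+28\sqrt d\,hL\eps .
\]
\end{proposition}

\begin{proof}
We bound an exponential moment conditionally on the leaves, and then average over the leaves. Let $J=Dg$, and let $f_Q$ be the mean of $f$ on a cell $Q$.

\paragraph{Step 1: exact stratification.}
Let $\mathcal F$ be generated by the record of which leaf contains each $x_j$. A possible record consists of a partition $\mathcal L$ of the cube into cells and a partition of $\{1,\dots,m\}$ into nonempty blocks $(I_Q)_{Q\in\mathcal L}$. This record occurs if and only if, for each $Q\in\mathcal L$, all the points $(x_j)_{j\in I_Q}$ lie in one and the same child of $Q$. Necessity is the stopping rule. For sufficiency, note that each child of a strict ancestor of a cell of $\mathcal L$ contains a cell of $\mathcal L$, and so contains a sample point.

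This event is a product of conditions on disjoint blocks. Given $\mathcal F$, the blocks are therefore independent. Each block chooses a child of its leaf with probability $1/2$ and is i.i.d.\ uniform in that child. In particular, each $x_j$ is conditionally uniform on its leaf.

For $\lambda\in\mathbb R$, put $b_Q=|Q|^{-1}\int_Qe^{\lambda|Q|(f_Q-f)}-1\ge0$. Jensen's inequality within each block gives
\begin{equation}\label{eq:cond}
\E\big[e^{\lambda(D-\tD)f}\,\big|\,\mathcal F\big]\le\prod_{Q\in\mathcal L}(1+b_Q).
\end{equation}

\paragraph{Step 2: averaging over the leaves.}
Every leaf has an empty child. For a finite family $\mathcal A$ of disjoint cells, a union bound over the choices of these children gives
\[
\Prob(\mathcal A\subset\mathcal L)\le2^{\#\mathcal A}\Big(1-\frac12\sum_{Q\in\mathcal A}|Q|\Big)^m\le\prod_{Q\in\mathcal A}2e^{-m|Q|/2}.
\]
If the cells of $\mathcal A$ are not disjoint, the probability is zero. Let $\mathcal Q$ be the set of cells of level at least $k_*$. The event $\mathcal E'=\{\mathcal L\subset\mathcal Q\}$ belongs to $\mathcal F$, and it contains $\mathcal E$ by (E4). Expanding the product in \eqref{eq:cond}, we obtain
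\begin{equation}\label{eq:poisson}
\E\big[\one_{\mathcal E'}e^{\lambda(D-\tD)f}\big]\le\sum_{\mathcal A\subset\mathcal Q\text{ finite}}\Prob(\mathcal A\subset\mathcal L)\prod_{Q\in\mathcal A}b_Q\le\exp\Big(\sum_{Q\in\mathcal Q}2e^{-m|Q|/2}b_Q\Big).
\end{equation}

\paragraph{Step 3: summing over scales.}
On a cell of $\mathcal Q$, the oscillation of $f$ is at most $\omega_*=2\sqrt d\,hL$. Let $|\lambda|\le\lambda_0:=m/(4\omega_*)$, so that $|\lambda||Q||f_Q-f|\le m|Q|/4$ on $Q$. For a box whose longest side is $s$, the first nonzero Neumann eigenvalue exceeds $9/s^2$. Hence $\int_Q(f-f_Q)^2\le\frac19s_k^2\int_Qg$ for a cell of level $k$. Since $e^y-1-y\le\frac12y^2e^{|y|}$,
\[
2e^{-m|Q|/2}b_Q\le\tfrac19\lambda^2|Q|s_k^2e^{-m|Q|/4}\int_Qg .
\]
Write $p_k=2^{-k}$ and $\zeta=1+2/d$. By \eqref{eq:sk}, $p_ks_k^2\le4^{1-1/d}p_k^\zeta$. Also
\[
\sum_{k\ge0}p_k^\zeta e^{-mp_k/4}\le\frac\zeta{1-2^{-\zeta}}\sum_{k\ge0}\int_{p_k/2}^{p_k}p^{\zeta-1}e^{-mp/4}\,dp\le\frac{\Gamma(\zeta+1)}{1-2^{-\zeta}}\Big(\frac4m\Big)^\zeta .
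\]
The exponent in \eqref{eq:poisson} is thus at most
\[
\frac{4^{2+1/d}\,\Gamma(\zeta+1)}{9(1-2^{-\zeta})}\,\lambda^2Jm^{-\zeta}\le49\,\lambda^2Jm^{-\zeta}.
\]
Indeed, the fraction equals $1024/21$ for $d=1$ and is at most $128/9$ for $d\ge2$.

\paragraph{Step 4: conclusion.}
Apply Markov's inequality with both signs of $\lambda$ and $|\lambda|=\min\{\lambda_0,\sqrt{tm^\zeta/(49J)}\}$. On $\mathcal E'$, outside an event of probability $2e^{-t}$,
\[
|(D-\tD)f|\le14\,m^{-1/d}\sqrt{J\eps}+8\sqrt d\,hL\eps .
\]
By Lemma~\ref{lem:std}(ii), $\sqrt J\le\sqrt{\hJ}+L\sqrt{2\eps}$ outside an event of probability $e^{-t}$. The claim follows because $14\sqrt2\,m^{-1/d}\le20h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

\begin{proof}
We apply the change of measure to a variable with exponential tails, as \citet{casado} and \citet{nguyen} do with the Cram\'er transform of the gap.

\paragraph{Step 1: an exponential moment for each model.}
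Let $\mathcal E_i$ be the event of Lemma~\ref{lem:good} for $S_i$. On $\mathcal E_i$, let $Z_i(\theta)$ be the least integer $t\ge1$ for which $\ell_i(\theta,\cdot)$ satisfies the inequalities of Propositions~\ref{prop:V} and~\ref{prop:G}, and that of Proposition~\ref{prop:W} if $D_i$ is uniform. Set $Z_i(\theta)=\infty$ if there is no such integer. Off $\mathcal E_i$, set $Z_i(\theta)=1$.

The three propositions give $\Prob(Z_i(\theta)>t)\le9e^{-t}$ for integers $t\ge1$. Hence $\Prob(Z_i(\theta)>z)\le25e^{-z}$ for all real $z\ge0$. So $Z_i(\theta)-\ln25$ is stochastically dominated by a standard exponential variable, and $\E e^{(1-\eta)Z_i(\theta)}\le25/\eta$.

\paragraph{Step 2: one change of measure.}
For fixed $\theta$, the variables $Z_1(\theta),\dots,Z_N(\theta)$ are independent. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta/2$,
\[
\E_{\theta\sim\pi}\exp\Big((1-\eta)\sum_iZ_i(\theta)\Big)\le\frac2\delta\Big(\frac{25}\eta\Big)^N .
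\]
On this event, the Donsker--Varadhan inequality $\E_\rho X\le\KL(\rho\|\pi)+\ln\E_\pi e^X$ shows that the numbers $t_i=\E_{\theta\sim\rho}Z_i(\theta)\ge1$ satisfy $\sum_it_i\le K(\rho)$, for every posterior.

\paragraph{Step 3: averaging.}
All the events $\mathcal E_i$ hold with probability at least $1-4Ne^{-\nu}=1-\delta/2$. Suppose that they hold together with the event of Step 2. For $\rho$-almost every $\theta$, the fixed-model inequalities then hold at $t=Z_i(\theta)$. Integrate them with respect to $\rho$, using Cauchy--Schwarz for the square roots, together with
\[
\E_\rho\phi_{d_i}(Z_i)\le\phi_{d_i}(t_i),\qquad\E_\rho[L_iZ_i]\le L_i(\rho)t_i,\qquad\E_\rho\min\{\hV_i,V_i\}\le\min\{\hV_i(\rho),V_i(\rho)\}.
\]
This gives \eqref{eq:V}, \eqref{eq:G} and \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Multiply the bounds of Theorem~\ref{thm:comp} by $w_i$ and sum over $i$. For nonnegative numbers $b_i$,
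\[
\sum_i\sqrt{b_it_i}\le\sqrt{K\textstyle\sum_ib_i},\qquad\sum_ib_it_i\le K\max_ib_i .
\]
This proves \eqref{eq:JV} and \eqref{eq:JW}. For \eqref{eq:JG}, use Cauchy--Schwarz in the same way. Since $\phi_{d_i}\le3\phi_d$, and $\phi_d$ is concave and nondecreasing, we have $\sum_i\phi_{d_i}(t_i)\le3N\phi_d(K/N)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowplain}}

\begin{proof}
Let $j=\lfloor K/\ln5\rfloor$, so that $K/4\le j\le K$. Let $\varphi_1,\dots,\varphi_j$ be the first non-constant elements of the orthonormal cosine basis of the cube, ordered by their Neumann eigenvalues $\mu_l$. These functions have mean zero and satisfy
\[
\mu_l\le C_d\,l^{2/d},\qquad\varphi_l^2\le2^d,\qquad|\nabla\varphi_l|^2\le2^d\mu_l,\qquad\int\nabla\varphi_l\cdot\nabla\varphi_{l'}=\mu_l\one\{l=l'\}.
\]
Let $\Theta$ be a $1/2$-net of the unit sphere of $\mathbb R^j$ with at most $5^j$ points, and let $\pi$ be uniform. Every point mass then has divergence at most $K$. Set
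\[
\ell(\theta,x)=C+\sqrt{J/2}\sum_l\theta_l\mu_l^{-1/2}\varphi_l(x),
\]
with $C$ large enough to make the loss nonnegative.

\paragraph{Step 1: the gap.}
Put $X_l=\sqrt m\,\hD\varphi_l$ and $Y=\sum_lX_l^2/\mu_l$. By the net property,
\[
\max_\theta\big(\R(\theta)-\hR(\theta)\big)\ge\tfrac12\sqrt{JY/(2m)}.
\]
We have $\E X_l^2=1$ and $\E X_l^4\le3+2^d/m\le4$, so $\E Y^2\le4(\E Y)^2$. The Paley--Zygmund inequality gives $Y\ge\frac12\E Y$ with probability at least $1/16$. Moreover $\E Y\ge C_d^{-1}\sum_{l\le j}l^{-2/d}\ge c\,\phi_d(K)$.

\paragraph{Step 2: the energy.}
Let $\widehat H$ be the matrix with entries $\hD(\nabla\varphi_l\cdot\nabla\varphi_{l'})/\sqrt{\mu_l\mu_{l'}}$. Its mean is the identity $I$, and $\E\|\widehat H-I\|_{\rm F}^2\le4^dj^2/m\le1/32$. With probability at least $31/32$, it follows that $\hJ(\theta)=\frac J2\theta^\top\widehat H\theta\le J$ for all $\theta$. The events of the two steps occur together with probability at least $1/32$. On their intersection, take for $\rho$ the point mass at a maximiser of the gap.
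\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowall}}

\begin{proof}
It suffices to give one construction for each term of \eqref{eq:low} and to use the one with the larger term. Following \citet{bakhvalov}, we draw the loss at random, independently of the sample. Validity is preserved under this averaging. If the conclusion has probability at least $1/5$ for the random loss, then it does so for one of its realisations.

Both constructions divide the domain into $H=q^d$ equal cubes. By scaling a fixed bump, choose for each cube $Q$ a smooth function $f_Q\ge0$, supported in its interior, with
\[
|\nabla f_Q|\le1,\qquad\int f_Q=\iota:=c_dH^{-1-1/d}.
\]
Let $H_0$ be the number of cubes that contain no sample point.

\paragraph{Step 1: the energy term.}
Take $q=\lceil(2m)^{1/d}\rceil$, so that $H\le2^{d+1}m$ and $H_0\ge m$. Let $j=\lfloor K/4\rfloor\ge K/8$. Let $\Theta$ have $2\cdot24^j\le e^K$ elements, with the uniform prior, and set
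\[
\ell(\theta,\cdot)=\sqrt J\sum_Q\xi_{\theta,Q}f_Q,
\]
where the $\xi_{\theta,Q}$ are independent and uniform on $\{0,1\}$. Every point mass $\delta_\theta$ has divergence at most $K$ and energy at most $J$.

Let $\mathcal H$ be generated by the sample and by the $\xi_{\theta,Q}$ of the nonempty cubes. Each $B(\delta_\theta)$ is $\mathcal H$-measurable. We can write
\[
\R(\theta)=\overline\R(\theta)+\tfrac12\iota\sqrt J\,W_\theta,
\]
where $\overline\R(\theta)$ is $\mathcal H$-measurable and, given $\mathcal H$, the $W_\theta$ are independent sums of $H_0$ independent uniform signs.

By Paley--Zygmund and symmetry, a sum of $s$ such signs is at least $\sqrt{s/2}$ with probability at least $1/24$. Splitting the signs into $j$ blocks, each of size at least $m/(2j)$, gives
\[
\Prob\big(W_\theta\ge\tfrac12\sqrt{jm}\,\big|\,\mathcal H\big)\ge24^{-j}.
\]
Let $\Delta_1=\frac14\iota\sqrt{Jjm}$, and let $E_1\in\mathcal H$ be the event that $B(\delta_\theta)<\overline\R(\theta)+\Delta_1$ for all $\theta$. On $E_1$, the conditional probability that the certificate fails is at least
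\[
1-(1-24^{-j})^{2\cdot24^j}\ge1-e^{-2}.
\]
Validity therefore forces $\Prob(E_1)\le0.3$. Off $E_1$, select the first $\theta$ with $B(\delta_\theta)\ge\overline\R(\theta)+\Delta_1$. This choice is $\mathcal H$-measurable, so $W_\theta\le0$ with conditional probability at least $1/2$. With probability at least $0.35$, we thus have
\[
B(\delta_\theta)-\R(\theta)\ge\Delta_1\ge c\,m^{-1/d}\sqrt{JK/m}.
\]

\paragraph{Step 2: the envelope term.}
Take $q=\lceil(2m/(\alpha\ln m))^{1/d}\rceil$. Then $H\asymp m/\ln m$, and $H\le m$ for large $m$. Put $z=K/(4\ln m)$ and $j=\lceil z\rceil$. For large $m$ we have $j\le m^{1-\alpha}$ and
\[
\E H_0=H(1-1/H)^m\ge\tfrac12Hm^{-\alpha/2}.
\]
The events that two given cubes are empty are negatively correlated, so $\Var H_0\le\E H_0$. By Chebyshev's inequality, the event $E_2=\{H_0\ge j\}$ has probability at least $0.9$ for large $m$.

Let $\Theta$ consist of the empty set and all sets $A$ of $j$ cubes. Give the empty set prior mass $1/2$ and spread the rest uniformly. Set
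\[
\ell(A,\cdot)=L\,\xi_A\sum_{Q\in A}f_Q,\qquad\rho_A=(1-z/j)\,\delta_\emptyset+(z/j)\,\delta_A,
\]
where the $\xi_A$ are independent and uniform on $\{0,1\}$. For $A\ne\emptyset$, convexity of the divergence gives $\KL(\rho_A\|\pi)\le\ln2+z\ln H\le K$. Also $\R(\rho_A)=\xi_A\Delta_2$, where
\[
\Delta_2=Lz\iota\ge cL\,\frac Km\Big(\frac{\ln m}m\Big)^{1/d}.
\]

On $E_2$, let $A^*$ consist of the first $j$ empty cubes. The function $\ell(A^*,\cdot)$ vanishes near every sample point, so $\hJ(\rho_{A^*})=\hR(\rho_{A^*})=\hV(\rho_{A^*})=0$. For the same reason, given the sample, $B(\rho_{A^*})$ is independent of $\xi_{A^*}$. The certificate fails if $B(\rho_{A^*})<\Delta_2$ and $\xi_{A^*}=1$. Validity therefore gives $\Prob(E_2,\,B(\rho_{A^*})<\Delta_2)\le1/2$. Consequently
\[
\Prob\big(E_2,\ B(\rho_{A^*})\ge\Delta_2,\ \xi_{A^*}=0\big)\ge\tfrac12(0.9-0.5)=\tfrac15,
\]
and on this event $B(\rho_{A^*})-\R(\rho_{A^*})\ge\Delta_2$.
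\end{proof}

\section{Limitations}\label{app:lim}

Assumption~\ref{ass} does not follow from (H1)--(H3). The bound of \citet{nguyen} applies, conditionally on its hypotheses, to arbitrary laws, including observations on a fixed grid or with general label noise. Ours needs the loss to be a smooth function of a sampled point with a regular density. For the data loss it also uses the total derivative, whereas theirs holds the label fixed. A component outside our setting must be certified separately and added by a union bound. The reweighted bound further requires the law to be uniform in the chosen coordinates.

A numerical certificate still needs a proved upper bound on $L_i(\rho)$, and Theorem~\ref{thm:lowall} shows that such a quantity cannot be avoided. That theorem concerns certificates based on the sampled losses and gradients. It does not cover methods that use fresh validation points or bounds on higher derivatives. We have not shown that the envelope term of \eqref{eq:G} is optimal for $d\le2$. Finally, our improvements concern assumptions and rates, and the gains in rate shrink as $d$ grows. The constants are not optimised, and we make no claim about numerical values on particular benchmarks.

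\section{Related works}

\paragraph{Generalisation of PIML.}
Recent bounds for physics-informed networks use Rademacher complexity \citep{andre}, Koopman operators \citep{hashimoto}, or an independent validation sample \citep{katende}. The setting, the joint treatment of the losses, and the idea of separating clipped gradients from a tail come from \citet{nguyen}.

\paragraph{PAC-Bayes bounds and input regularity.}
\citet{gat} and \citet{casado} control the CGF by input gradients through global functional inequalities. The divergence then multiplies the whole gradient energy. Empirical Bernstein bounds \citep{mp,ts} have a leading term of the same form as \eqref{eq:V}, with a remainder proportional to the range of the loss. In \eqref{eq:V} the range is replaced by the oscillation at scale $h_i$. Chained bounds \citep{audibert,clerico} discretise the hypothesis space at several scales, whereas we discretise the input domain and keep the original divergence. \citet{vash} obtains PAC-Bayes bounds for bounded losses from a partition of the data space. \citet{hou} combine a partition of the inputs with local Lipschitz constants and optimal transport, with no divergence term. The first term of \eqref{eq:G} links the transport and PAC-Bayes regimes. It has order $m^{-1/2}$ for bounded $K$, and for $K\asymp m$ it reaches the optimal matching rates $m^{-1/2}$, $\sqrt{\ln m/m}$ and $m^{-1/d}$. The logarithm in $\phi_2$ has the same origin as in the matching problem \citep{akt,ast}.

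\paragraph{Integration of a single function.}
The rate $m^{-1/2-1/d}$ for one fixed Lipschitz integrand is classical \citep{bakhvalov,haber}. Its optimal dependence on the confidence level is known when the algorithm chooses the points \citep{kr,kunsch}. With i.i.d.\ points, \citet{kns} attain the rate in mean. \citet{leluc} attain it in mean square with nearest-neighbour control variates, and prove an exponential deviation bound with an additional factor $(\ln m)^{1+1/d}$. These guarantees concern an integrand chosen before sampling and are stated through its Lipschitz or Sobolev norm. What \eqref{eq:W} adds is uniformity over data-dependent posteriors, a leading term governed by the observed gradient energy, and an envelope term of optimal order.

\end{document}
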